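# A short proof of the existence of weak subgame perfect equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bruyère, Le Roux, Pauly and Raskin proved that a multi-player game on a possibly infinite graph has a finite-memory weak subgame perfect equilibrium under three hypotheses: every vertex can reach a leaf, the outcome of a play ending in a leaf depends only on that leaf, and the leaves carry a finite number $k$ of outcomes. We give a short, self-contained proof. One extremal argument and Hausdorff's maximal principle replace their transfinite construction and its three invariants.

As in the original construction, $k$ memory states suffice when the memory is updated on edges. The original definition updates it on vertices only. For that model we obtain at most $k\cdot k!$ states, and we show on a finite game that the stated bound $k$ is false.

## 1 Introduction

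Games of infinite duration may have no subgame perfect equilibrium (SPE), even with two players and three outcomes [8]. *Weak SPEs* [3] only have to resist deviations at finitely many histories, and they exist far more often. The main theorem of Bruyère, Le Roux, Pauly and Raskin [4, Theorem 1] provides one with finite memory whenever every vertex can reach a leaf, leaves determine the outcome, and there are finitely many leaf outcomes. The graph and the set of players may have any cardinality.

Their proof labels each vertex with a set of outcomes and shrinks the labels along the ordinals, using two alternating operations and a limit rule. The difficulty is to show that no label becomes empty. For this purpose, three invariants are each checked at the start, after either operation, and at limits.

This paper makes two contributions.

- We reprove the theorem with one invariant, whose preservation is checked once (Lemma 1). The same argument covers a single step and a passage to the limit, so no ordinals appear.
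- We correct the memory bound. One state per leaf outcome suffices if the memory sees the edge just taken, which the construction in [4] uses implicitly. If it sees only vertices, as the definition in [4] stipulates, finite memory still suffices (Theorem 1), but that bound cannot always be met (Proposition 1).

**Related work.** Several ingredients of our proof are known. The idea of giving each position a threshold, keeping the plays that meet all thresholds, and raising the thresholds by a max-min rule comes from Flesch, Kuipers, Schoenmakers and Vrieze [6]. Flesch et al. [5] carry it out on infinite trees by transfinite induction. The terms *requirement* and *consistent* are those of [2]. Our safe moves adapt the safe steps used by Kuipers et al. for finite recursive games [7]. Paths along which the labels decrease appear as the third invariant of [4] and as the monotonic plays of [5].

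Recently, Brice [1] isolated the max-min rule as the *weak negotiation function*. He uses it to give a shorter existence proof for mean-payoff games, whose graphs are finite. We have not compared our argument with that proof in detail, and we claim no novelty for finite graphs. What we add is Lemma 1, which applies the rule to a whole chain of requirements at once and so handles arbitrary graphs without a separate limit argument.

**Structure of the paper.** Section 2 contains the definitions. Section 3 states and proves the theorem. Section 4, which the proof does not use, gives the counterexample on memory.

## 2 Preliminaries

### 2.1 Games

A *game* $G$ consists of:

- a set $\Pi$ of players;
- a directed graph $(V,E)$ in which every vertex has a successor;
- a partition $(V_i)_{i\in\Pi}$ of $V$, where player $i$ owns the vertices of $V_i$;
- a function $\mu$ from plays to a set $O$ of outcomes;
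- for each player $i$, a strict linear order $\prec_i$ on $O$, larger outcomes being preferred.

*Plays* are infinite paths and *histories* are nonempty finite paths. In an *initialized game* $(G,v_0)$ they start at $v_0$. As in [4], partial preferences are covered by taking linear extensions. We write $\prec_u$ for the preference of the owner of $u$, and $\min_u$, $\max_u$ for the corresponding extrema.

### 2.2 Strategies

A *strategy* $\sigma_i$ of player $i$ maps each history $hv$ with $v\in V_i$ to a successor of $v$. A *profile* $\bar\sigma$ consists of one strategy per player. For a history $g$, we denote by $\langle\bar\sigma\rangle_g$ the play that begins with $g$ and then follows $\bar\sigma$.

A *machine* has a finite set $M$ of states, an initial state, an update function $\alpha_U$ and a next-move function $\alpha_N$. It computes $\sigma_i$ if $\sigma_i(hv)=\alpha_N(m,v)$ for all histories $hv$ with $v\in V_i$, where the state $m$ is obtained in one of two ways.

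- In an *edge machine*, $\alpha_U:M\times E\to M$, and $m$ is reached by reading the edges of $hv$.
- In a *vertex machine*, $\alpha_U:M\times V\to M$, and $m$ is reached by reading the vertices of $h$. This is the definition in [4].

### 2.3 Weak subgame perfect equilibria

**Definition 1.** A profile $\bar\sigma$ is a *weak SPE* of $(G,v_0)$ if
$$\mu(\langle\sigma'_i,\bar\sigma_{-i}\rangle_g)\preceq_i\mu(\langle\bar\sigma\rangle_g)$$
for every history $g$, every player $i$, and every strategy $\sigma'_i$ that differs from $\sigma_i$ at finitely many histories.

## 3 Existence of weak SPEs under general conditions

**Theorem 1.** *Let $(G,v_0)$ be an initialized game, and let $L\subseteq V$ be a set of vertices, called leaves, whose only outgoing edge is a loop. Assume that:*

1. *some leaf is reachable from every vertex;*
2. *every play $hl^\omega$ with $l\in L$ has outcome $o_l:=\mu(l^\omega)$;*
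3. *the set $O_L=\{o_l\mid l\in L\}$ is finite.*

*Then $(G,v_0)$ has a weak SPE whose strategies are computed by edge machines with $|O_L|$ states. They are also computed by vertex machines with $d\,|O_L|$ states, where $d\le\min(|\Pi|,|O_L|!)$ is the number of distinct orders that the preferences induce on $O_L$.*

The idea is as follows. At each vertex, the owner requires an outcome at least as good as some threshold. We raise the thresholds while maintaining one property: every vertex can reach a leaf by moves that guarantee the mover his threshold. When no threshold can be raised any further, every deviation can be answered by an outcome that is no better for the deviator.

We now make this precise. A *move* is an edge $(u,w)$ with $u\notin L$. A *route* is a finite path of moves that ends in a leaf $l$, and its outcome is $o_l$. A leaf alone is a route.

A *requirement* is a map $r:V\setminus L\to O_L$. We write $r\le s$ if $r(u)\preceq_u s(u)$ for all $u$. A route with outcome $o$ is *$r$-consistent* if $r(u)\preceq_u o$ for each of its non-leaf vertices $u$. Let
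$$\lambda_r(v)=\{\text{outcomes of the $r$-consistent routes from } v\}.$$

**Definition 2.** A move $(u,w)$ is *$r$-safe* if $r(u)\preceq_u o$ for all $o\in\lambda_r(w)$. A route is *$r$-safe* if all its moves are. The requirement $r$ is *safe* if there is an $r$-safe route from every vertex.

The definitions give two inclusions, the second by putting $u$ in front of a consistent route from $w$:
$$r\le s\ \Longrightarrow\ \lambda_s(v)\subseteq\lambda_r(v),\tag{1}$$
$$(u,w)\text{ is $r$-safe}\ \Longrightarrow\ \lambda_r(w)\subseteq\lambda_r(u).\tag{2}$$
Since $\lambda_r(l)=\{o_l\}$ for every leaf $l$, it follows from (2) that all sets $\lambda_r(v)$ are nonempty when $r$ is safe.

**Lemma 1.** *Let $C$ be a nonempty chain of safe requirements. Then the requirement*
$$t(u)=\max\nolimits_u\{\min\nolimits_u\lambda_r(w)\mid r\in C,\ (u,w)\in E\}$$
*is an upper bound of $C$ and is safe.*

*Proof.* The extrema exist because $O_L$ is finite. Let $r\in C$ and $u\notin L$. The first move $(u,w)$ of an $r$-safe route from $u$ gives $r(u)\preceq_u\min_u\lambda_r(w)\preceq_u t(u)$. Hence $t$ is an upper bound of $C$.

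Call a vertex *stuck* if there is no $t$-safe route from it. No leaf is stuck, and a $t$-safe move from a stuck vertex leads to a stuck vertex. Suppose that stuck vertices exist. Choose a stuck vertex $v$ and $r\in C$ so that $|\lambda_r(v)|$ is as small as possible.

An $r$-safe route from $v$ contains a move $(u,w)$ with $u$ stuck and $w$ not stuck. This move is not $t$-safe, so some $o\in\lambda_t(w)$ satisfies $o\prec_u t(u)$. By (1) and (2),
$$o\in\lambda_r(w)\subseteq\lambda_r(u)\subseteq\lambda_r(v).$$

Take $s\in C$ and a move $(u,x)$ with $t(u)=\min_u\lambda_s(x)$. By (1), this equality persists when $s$ is replaced by a larger member of $C$, so we may assume $r\le s$. The move $(u,x)$ is $t$-safe, because $\lambda_t(x)\subseteq\lambda_s(x)$. Thus $x$ is stuck. The move is also $s$-safe, because $s(u)\preceq_u t(u)$. Thus
$$\lambda_s(x)\subseteq\lambda_s(u)\subseteq\lambda_r(u)\subseteq\lambda_r(v).$$
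But $o\notin\lambda_s(x)$, since $o\prec_u t(u)$. So $|\lambda_s(x)|<|\lambda_r(v)|$, contradicting the choice of $v$ and $r$. ∎

*Proof (of Theorem 1).* For the least requirement, $u\mapsto\min_u O_L$, every move is safe. This requirement is therefore safe by the first hypothesis. By Hausdorff's maximal principle (every chain of a partial order extends to a maximal chain), it lies in a maximal chain $C$ of safe requirements.

Let $t$ be given by Lemma 1, and write $\lambda=\lambda_t$. By maximality, $t\in C$. The definitions of $t$ and $\lambda$ then yield
$$\min\nolimits_u\lambda(w)\preceq_u t(u)\preceq_u o\qquad\text{for all moves $(u,w)$ and all } o\in\lambda(u).\tag{3}$$

All players use the following edge machine. Its set of states is $O_L$, and its initial state is any element of $\lambda(v_0)$. For $u\notin L$ and $o\in\lambda(u)$, let $\alpha_N(o,u)$ be the second vertex of a shortest $t$-consistent route from $u$ with outcome $o$. In all other cases, let it be any successor of $u$. The update is
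$$\alpha_U(o,(u,w))=\begin{cases}o&\text{if } o\in\lambda(w),\\ \min_u\lambda(w)&\text{otherwise.}\end{cases}$$

Consider a history ending in $u$, with state $o$. By construction, $o\in\lambda(u)$. If everybody now follows the machine, the state remains $o$, and the length of a shortest $t$-consistent route with outcome $o$ decreases at each move. So the play reaches a leaf, and its outcome is $o$ by the second hypothesis.

Suppose instead that player $i$ deviates finitely many times. The state can change only at these deviations, and by (3) it never increases for $\prec_i$. By the previous paragraph, the outcome of the play is the state after the last deviation, which is therefore $\preceq_i o$. Hence the profile is a weak SPE.

Finally, $\alpha_U(o,(u,w))$ depends on $u$ only through the restriction of $\prec_u$ to $O_L$. A vertex machine can store this order together with $o$ when it reads $u$, and evaluate $\alpha_U(o,(u,w))$ when it is given $w$. It starts with the initial state above and any of the $d$ orders, and it has $d\,|O_L|$ states. ∎

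The proof uses maximality only to obtain $t\in C$. When $V$ is finite, one can instead start from the least requirement and apply Lemma 1 repeatedly to one-element chains. This stabilizes within $|V|\cdot|O_L|$ steps.

**Example 1.** The game $G_n$ of [4], for $n\ge3$, is a cycle $v_1,\dots,v_n$ with an edge from each $v_i$ to a leaf of outcome $o_i$. Indices are taken modulo $n$. The two worst leaf outcomes for the owner of $v_i$ are $o_{i-1}\prec_{v_i}o_i$. One step from the least requirement gives $t(v_i)=o_i$ and $\lambda_t(v_i)=O_L\setminus\{o_{i-1}\}$. The $t$-safe moves are those entering a leaf, and (3) already holds.

## 4 A counterexample for vertex machines

Theorem 1 of [4] states the bound $|O_L|$ for vertex machines. However, the outcome chosen in its proof after a deviation depends on the preference of the deviator. A machine that stores one outcome and then sees only the new vertex may not know that preference. The next result shows that no other construction achieves the stated bound.

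**Proposition 1.** *There is a finite game satisfying the hypotheses of Theorem 1, with $|O_L|=7$, such that in every weak SPE, every vertex machine computing the strategy of player 1 has at least 8 states.*

*Proof.* The game links two copies of the cycle of $G_5$. The leaf outcomes are $a$, $b$ and the *digits* $0,\dots,4$, with one leaf $l_o$ for each outcome $o$. Plays that reach no leaf have outcome $\bot$, which is worst for everybody. Leaves have arbitrary owners, and the other vertices are listed below. Digits and vertex indices are taken modulo 5. The initial vertex is $x$.

| Vertex | Successors | Owner | Preference on $O_L$, worst first |
|---|---|---|---|
| $p_j$, $1\le j\le4$ | $p_{j+1},\ l_j$ | $j$ | $j-1,\ j$, the other digits in increasing order, $a,\ b$ |
| $q_j$, $1\le j\le4$ | $q_{j+1},\ l_j$ | $j$ | as for $p_j$ |
| $p_0$ | $p_1,\ l_0,\ x$ | $P$ | $a,4,0,1,2,3,b$ |
| $q_0$ | $q_1,\ l_0,\ x$ | $Q$ | $b,4,0,1,2,3,a$ |
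| $x$ | $p_0,\ y,\ l_a$ | $1$ | $0,1,2,3,4,a,b$ |
| $y$ | $q_0,\ l_b$ | $Y$ | $a,b,0,1,2,3,4$ |

Fix a weak SPE $\bar\sigma$, and call $\mu(\langle\bar\sigma\rangle_g)$ the *value* of a history $g$. Values are constant along the moves prescribed by $\bar\sigma$. Moreover, the value of $hu$ is the $\prec_u$-maximum of the values of its extensions $huw$.

Let $R(u)$ be the set of values of histories ending in $u$. Comparison with the leaf adjacent to each vertex shows that $\bot$ is never a value, and that
$$R(x)\subseteq\{a,b\},\quad a\notin R(p_0)\cup R(y),\quad b\notin R(q_0),\quad j-1\notin R(p_j)\cup R(q_j).\tag{4}$$

*Step 1: both $R(p_0)$ and $R(q_0)$ contain a digit.* We first show that $a\in R(x)$. If the initial history does not have value $a$, it has value $b$, so $Y$ moves to $l_b$ after some history $hy$. The value of $hyq_0$ is then $\preceq_Y b$, hence equal to $a$ by (4). The play from there reaches $l_a$ through $x$, so $a\in R(x)$.

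Now let $hx$ have value $a$. Neither $hxp_0$ nor $hxy$ has value $b$, which player 1 prefers to $a$. By (4), both have digit values. So $Y$ moves from $hxy$ to $q_0$, and $hxyq_0$ has a digit value too.

*Step 2: each cycle has period four.* Let $g_0$ be a history with a digit value that ends in $p_0$ or $q_0$. Let $g_n$ extend it by $n$ steps around the corresponding cycle.

Every $g_n$ has a digit value, by induction. Indeed, on the $p$-cycle the value $a$ is impossible, since every path to $l_a$ passes through $p_0$ and $a\notin R(p_0)$. The value $b$ at $g_{n+1}$ is also impossible, since the player moving at $g_n$ prefers $b$ to every digit. On the $q$-cycle, exchange $a$ and $b$.

Call $n$ an *exit* if $\bar\sigma$ moves from $g_n$ to a leaf. As $R(x)$ contains no digit, for each $n$ there is a first exit $n'\ge n$, and $g_n$ has value $n'\bmod5$.

Let $n<n'$ be consecutive exits. Then $n'\le n+4$, for otherwise $g_{n'-4}$ would have value $n'\bmod 5$, contrary to the last part of (4). The player who exits at $n$ does not gain by continuing, so $n'\equiv n-1$ or $n'\equiv n\pmod5$. Hence $n'=n+4$. From some point on, the exits thus form exactly one residue class modulo 4.

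*Step 3: counting states.* Consider a vertex machine computing $\sigma_1$. Suppose it is in the same state after reading $g_{5k}$ and $g_{5k'}$. Then player 1 makes the same move at $g_{5(k+e)+1}$ and $g_{5(k'+e)+1}$ for all $e\ge0$. By Step 2, $k\equiv k'\pmod4$. So each cycle yields four distinct states, reached after $g_0,g_5,g_{10},g_{15}$.

On the $p$-cycle, $g_{5k}x$ has value $a$, because $P$ prefers $b$ to every digit. By (4), player 1 then moves to $l_a$. On the $q$-cycle, $g_{5k}x$ has value $b$, because $Q$ prefers $a$ to every digit, so player 1 does not move to $l_a$. Hence $\alpha_N(m,x)=l_a$ holds for the four states $m$ of the first cycle and fails for the four states of the second. The machine has at least eight states. ∎

## References

1. L. Brice. The weak negotiation function. arXiv:2611.34442, 2026.
2. L. Brice, J.-F. Raskin, M. van den Bogaard. Subgame-perfect equilibria in mean-payoff games. *CONCUR 2021*. arXiv:2101.10685.
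3. T. Brihaye, V. Bruyère, N. Meunier, J.-F. Raskin. Weak subgame perfect equilibria and their application to quantitative reachability. *CSL 2015*, 504–518.
4. V. Bruyère, S. Le Roux, A. Pauly, J.-F. Raskin. On the existence of weak subgame perfect equilibria. *Information and Computation* 276:104553, 2021. Definitions and statements are cited from arXiv:1612.01402.
5. J. Flesch, J. Kuipers, A. Mashiah-Yaakovi, G. Schoenmakers, E. Solan, K. Vrieze. Perfect-information games with lower-semicontinuous payoffs. *Mathematics of Operations Research* 35(4):742–755, 2010.
6. J. Flesch, J. Kuipers, G. Schoenmakers, K. Vrieze. Subgame perfection in positive recursive games with perfect information. *Mathematics of Operations Research* 35(1):193–207, 2010.
7. J. Kuipers, J. Flesch, G. Schoenmakers, K. Vrieze. Subgame-perfection in recursive perfect information games, where each player controls one state. *International Journal of Game Theory* 45:205–237, 2016.
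8. E. Solan, N. Vieille. Deterministic multi-player Dynkin games. *Journal of Mathematical Economics* 39:911–929, 2003.
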